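# The Logarithmic Cost of Overparametrization: Tight Rates of Gradient Descent for Two-Layer Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu et al. (2025) proved that gradient descent (GD) trains two-layer linear networks at a linear rate for every smooth, strongly convex loss. Compared with the non-overparametrized model, their rate loses a factor of order $\sqrt\kappa$, where $\kappa$ is the condition number of the loss. We determine how much of this factor is necessary. Suppose the initialization is nearly isotropic with scale $a$, and the minimizer has norm at most $r\ll a$. If $\log\kappa\lesssim(a/r)^4$, overparametrization costs only a constant factor. If $\log\kappa\gtrsim(a/r)^4$, the worst-case slowdown is $\Theta(\frac ra\sqrt{\log\kappa})$, and the product of the weights can move a distance $\Theta(\frac{r^2}{a}\log\kappa)$ away from the minimizer. Without strong convexity, the worst-case number of iterations to reach loss $\varepsilon$ is $\Theta(\varepsilon^{-1}\log^2\varepsilon^{-1})$, so the classical $O(1/t)$ rate fails. The lower bounds hold at arbitrarily large width and for every step size schedule that respects the local smoothness constant of Xu et al.

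## 1 Introduction

Two-layer linear networks are the simplest models in which one can ask what overparametrization does to optimization. They replace a convex problem in a matrix $W$ by a non-convex problem in two factors, $W=W_1W_2^\top$. GD is known to converge linearly on the factorized problem under mild conditions on the initialization. For general losses, however, the known rates are much slower than the rate of GD on $W$ itself.

**Existing rates lose a power of the condition number.** The local smoothness constant of the factorized problem grows with $\|W\|_2$, so a convergence proof must control how far $W$ travels. Xu et al. (2025) do so by confining $W$ to the initial sublevel set of the loss. The radius of this set can exceed the initial distance to the minimizer by a factor $\sqrt\kappa$. As a result, their rate is of order $1-\kappa^{-3/2}$ instead of $1-\kappa^{-1}$, even for a perfectly conditioned initialization.

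**Is this loss an artifact of the proof?** Without overparametrization, GD never increases the distance to the minimizer. One might expect a wide network with a large isotropic initialization to behave in the same way up to constants. We show that this is true only up to a threshold on $\kappa$, and we find the exact order of the cost beyond it.

**Table 1:** Worst-case guarantees under Assumptions 2.1 and 2.2. For Xu et al. (2025) we use the most favorable form of their rate.

| | Non-overparametrized | Xu et al. (2025) | This work, $\log\kappa\lesssim(a/r)^4$ | This work, $\log\kappa\gtrsim(a/r)^4$ |
|---|---|---|---|---|
| Largest norm of $W(t)$ | $O(r)$ | $O(r\sqrt\kappa)$ | $O(r)$ | $\Theta(\frac{r^2}a\log\kappa)$ |
| Inverse of the relative decrease per step | $O(\kappa)$ | $O(\kappa+\frac ra\kappa^{3/2})$ | $O(\kappa)$ | $\Theta(\frac ra\kappa\sqrt{\log\kappa})$ |
| Steps to reach loss $\mu r^2$ | $O(\kappa)$ | $O((\kappa+\frac ra\kappa^{3/2})\log\kappa)$ | $O(\kappa)$ | $\Theta(\frac ra\kappa\sqrt{\log\kappa})$ |

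### 1.1 Main Contribution

- We construct smooth, strongly convex losses on which GD moves a distance of order $\log\kappa$ away from the minimizer, or slows down by a factor of order $\sqrt{\log\kappa}$ (Theorem 3.2). The losses do not depend on the width, the particular initialization or the step sizes.
- We prove matching upper bounds (Theorem 3.1). For the initializations considered here, they reduce the overhead in Xu et al. (2025) from polynomial to logarithmic in $\kappa$.
- We show that $a\asymp r(\log\kappa)^{1/4}$ is the initialization scale needed to match the non-overparametrized guarantees on all losses.
- We show that for smooth convex losses, overparametrization multiplies the worst-case iteration count by $\Theta(\log^2\varepsilon^{-1})$.

### 1.2 Related work

Analyses of linear networks rely on the near-conservation of the *imbalance* $W_1^\top W_1-W_2^\top W_2$ (Du et al., 2018; Arora et al., 2019; Min et al., 2021; Xu et al., 2023). General losses are treated by Min et al. (2023) for gradient flow and by Xu et al. (2025) for GD. The latter is the closest work, and we use its local Descent Lemma. Zhang and Peyré (2026) cover all smooth Polyak–Łojasiewicz losses. Their step size is exponentially small in a quantity that can be of order $\frac ra\sqrt\kappa$ in our setting. These works allow more general initializations than we do, but they do not show that any extra dependence on $\kappa$ is necessary.

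Chizat et al. (2019) prove lazy training for strongly convex losses when the scale is polynomial in $\kappa$. Boix-Adserà and Littwin (2023) give tight conditions for the squared loss. A factor $\sqrt{\log\kappa}$ also appears in the path length of ordinary GD on quadratics (Gupta et al., 2021), where it does not affect the rate.

Gradient flow on a diagonal linear network is a mirror flow (Woodworth et al., 2020), so a Bregman divergence confines it independently of $\kappa$. This structure fails when the matrices do not commute (Gunasekar et al., 2017; Li et al., 2022). Our lower bound quantifies that failure for convex losses. It borrows two ideas. One is to let a trajectory keep turning into new dimensions, as in the example of Baillon (1978). The other is to prescribe a curve first and obtain the function by convex extension (Taylor et al., 2017; Durand-Cartagena and Lemenant, 2019).

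**Notation.** We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_2$ for the spectral norm, and $X[i,j]$ for a matrix entry. The letters $c,C$ denote positive absolute constants that may change from line to line. Numbered constants are absolute and fixed.

## 2 Preliminaries

We compare the two problems

$$\min_{W\in\mathbb R^{n\times m}}\ell(W),\tag{Problem 1}$$

$$\min_{W_1\in\mathbb R^{n\times h},\,W_2\in\mathbb R^{m\times h}}L(W_1,W_2)=\ell(W_1W_2^\top).\tag{Problem 2}$$

**Assumption 2.1.** The function $\ell$ is twice differentiable, $\mu I\preceq\nabla^2\ell\preceq KI$, and its minimizer $W^*$ satisfies $\ell(W^*)=0$. We set $\kappa=K/\mu$.

Let $Z$ be the matrix obtained by stacking $W_1$ on top of $W_2$.

**Assumption 2.2.** We have $\|W^*\|\le r$ and $\|Z(0)Z(0)^\top-aI\|\le r$, where $a\ge C_0r$ and $C_0$ is a sufficiently large absolute constant.

This covers wide Gaussian initializations (§3.4).

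### 2.1 Guarantees of GD for Problem 1

With step size $1/K$, GD on Problem 1 never increases $\|W(t)-W^*\|$. It contracts the loss by a factor $1-1/\kappa$ at each step, and it satisfies $\ell(W(t))\le K\|W(0)-W^*\|^2/(2t)$. These classical facts are our baseline.

### 2.2 Known guarantees of GD for Problem 2

GD on Problem 2 is the iteration $Z(t+1)=Z(t)-\eta_t\nabla L(t)$. With $G=\nabla\ell(W)$,

$$\nabla L=\mathcal T(G):=\begin{bmatrix}GW_2\\G^\top W_1\end{bmatrix},\qquad \mathcal H(X):=\mathcal T^*\mathcal T(X)=AX+XB,$$

where $A=W_1W_1^\top$ and $B=W_2W_2^\top$. A subscript $t$ denotes the value at iteration $t$. Put

$$s_t=\sigma_{\max}^2(\mathcal T_t)=\|A_t\|_2+\|B_t\|_2\ge2\|W(t)\|_2.$$

The local smoothness constant of Xu et al. (2025) is

$$K_t=Ks_t+\sqrt{2KL(t)}+6K^2\|W(t)\|_2L(t)\eta_t^2+3Ks_t\sqrt{2KL(t)}\,\eta_t.$$

We call a schedule **admissible** if $0<\eta_tK_t\le1$ for all $t$ and $\sum_t\eta_t=\infty$. Every schedule allowed by their convergence theorem is admissible. An admissible schedule is **full** if also $\eta_tK_t\ge1/2$ for all $t$.

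The best rate in their analysis is $1-\alpha_1/(\kappa\alpha_2)$. Their constants satisfy

$$\alpha_1\le\sigma_{\min}^2(\mathcal T_0),\qquad \alpha_2\ge2\beta_2,\qquad \beta_2=\|W^*\|_2+\sqrt\kappa\,\|W(0)-W^*\|,$$

where $\beta_2$ is their bound on $\|W(t)\|_2$. Hence $\alpha_2/\alpha_1\ge c\frac ra\sqrt\kappa$ when $\|W(0)-W^*\|$ is of order $r$.

## 3 Tight Rates of GD for Problem 2

Our bounds involve a radius $\mathcal R$ and a slowdown factor $\mathcal S$. For $x\ge1$ and a small absolute constant $c_1$, define

$$(\mathcal R(x),\mathcal S(x))=\begin{cases}(r,\ 1)&\text{if }\log x\le c_1(a/r)^4,\\[2pt] \left(\frac{r^2}a\log x,\ \frac ra\sqrt{\log x}\right)&\text{otherwise.}\end{cases}$$

### 3.1 Upper bounds

**Theorem 3.1 (Logarithmic overhead suffices).** Under Assumptions 2.1 and 2.2, every admissible schedule satisfies the following for all $t$.

1. $\|W(t)\|\le C\mathcal R(\kappa)$.
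2. $L(t+1)\le\left(1-\dfrac{c\,\eta_tK_t}{\kappa\,\mathcal S(\kappa)}\right)L(t)$.

Every full schedule also satisfies the following.

3. For $t\ge C\kappa\mathcal S(\kappa)$, we have $L(t)\le\mu r^2$ and $L(t+1)\le(1-\frac1{16\kappa})L(t)$.
4. For $0<\varepsilon\le Kr^2$ and $t\ge CK\mathcal R(Kr^2/\varepsilon)^2/\varepsilon$, we have $L(t)\le\varepsilon$. This part remains true when $\mu=0$.

The proof is in Appendix B.

### 3.2 Matching lower bounds

**Theorem 3.2 (Logarithmic overhead is necessary).** There is an absolute constant $C_1$ with the following property. Let $K>0$, $a\ge C_0r$ and $\log x\ge C_1(a/r)^4$. For each statement below there is a $C^\infty$ loss on $\mathbb R^{n\times n}$, with $n\le C\log^2x$, that satisfies Assumption 2.1 and $\|W^*\|\le r$. For this loss, the statement holds for every admissible schedule and every initialization, of any width, with

$$\|Z(0)Z(0)^\top-aI\|\le a/x.$$

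1. With $\kappa=x$, we have $\sup_t\|W(t)\|_2\ge c\mathcal R(\kappa)$.
2. With $\kappa=x$, there is an iteration $t_0$ such that $L(t)\ge cL(t_0)$ and $L(t)>\mu r^2$ for all $t\le t_0+c\kappa\mathcal S(\kappa)$.
3. With $\varepsilon=Kr^2/x$, we have $L(t)>\varepsilon$ for all $t\le cK\mathcal R(x)^2/\varepsilon$.

The proof is in Appendix C.

**How far the known rate can be improved.** By Part 2, a guarantee $L(t+1)\le(1-\omega)L(t)$ for all $t$ requires $\omega\le C/(\kappa\mathcal S(\kappa))$. So the factor $\sqrt\kappa$ in the rate of Xu et al. can be replaced by $\sqrt{\log\kappa}$, and by nothing of smaller order. By Part 1, the optimal replacement for $\sqrt\kappa$ in $\beta_2$ is $\frac ra\log\kappa$. The slow phase is transient, as Part 3 of Theorem 3.1 shows.

**A jump at the threshold.** As $\log\kappa$ grows from $c_1(a/r)^4$ to $C_1(a/r)^4$, the worst-case radius jumps from order $r$ to order $a^3/r^2$. The slowdown jumps from a constant to order $a/r$.

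**Evolution of the smoothness constant.** Xu et al. bound $K_t$ by a decreasing sequence. Part 1 shows that $K_t$ itself can grow during training by a factor of order $(r/a)^2\log\kappa$, although the loss decreases at every step.

### 3.3 Proof Sketch

We take $a=1$ in this sketch.

**Step one: moving outward costs a decrease in the log-loss.** We use two potentials that measure the size of $W-W^*$ in the geometry of the network. Each changes in one step by at most $-2\eta L+b\,\eta\|G\|$. This is at most $b^2$ times the decrease of $\log L$. The first potential works everywhere and has $b=O(r)$, which gives the radius $r^2\log\kappa$. The second works while it is $O(r^2)$ and has $b=O(r^3)$. Comparing $r^6\log\kappa$ with $r^2$ gives the threshold.

**Step two: a descent curve that moves outward.** We build a curve $X(\tau)$ with a block $\rho U(\tau)$ that rotates through new dimensions while keeping its eigenvalues. The corner entry of $U$ is constant. Because $U$ and $\dot U$ do not commute, the gradient needed to sustain the rotation still has a corner entry of order $\rho^3$.

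We give $W^*$ the value $r$ in that corner. The rotation then contributes order $r\rho^3$ to $\langle\mathcal H^{-1}\dot X,W^*-X\rangle$, a quantity that convexity requires to be positive. We spend this surplus on pushing another block away from $W^*$. A convex extension theorem turns the curve into the gradient flow of a loss.

**Step three: a slow return.** We flatten the loss at the end of the curve and add $\frac\mu2\|W-W^*\|^2$. The displaced block has one large singular value, which forces small steps. It also has many singular values equal to one, which move slowly. A penalty ties them together, so the steps stay small while the slow directions return.

### 3.4 Width and initialization scale

Let the entries of $Z(0)$ be i.i.d. $\mathcal N(0,h^{-2p})$, and put $a=h^{1-2p}$. Then

$$\mathbb E\|Z(0)Z(0)^\top-aI\|^2=(n+m)(n+m+1)h^{1-4p}.$$

For $\frac14<p<\frac12$, Markov's inequality gives Assumption 2.2 with high probability once $h$ is polynomially large in $n,m,r,1/r$. If also $a\ge Cr(\log\kappa)^{1/4}$, Theorem 3.1 and Lemma A.2 show that $\mathcal T_t$ has condition number $1+O(r/a)$ throughout training. Keeping $\alpha_2/\alpha_1$ bounded would require $a\gtrsim r\sqrt\kappa$.

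The exponent $1/4$ in the scale is optimal by Theorem 3.2. That theorem applies to scaled orthogonal initialization at every width $h\ge2n$. It also applies, with probability at least $1-Cn^2x^2/h$, to Gaussian entries of variance $a/h$. Increasing the width at a fixed scale therefore does not remove the overhead.

## 4 Conclusion

For nearly isotropic initializations with $a\ge C_0r$, we determined the worst-case cost of a second linear layer up to absolute constants, outside a constant-factor window around $\log\kappa=(a/r)^4$. The cost is exponentially smaller than earlier bounds allow, but it is unbounded in $\kappa$.

Our hard losses are not quadratic, and their dimension grows with $\log\kappa$. We do not know whether the overhead persists for quadratic losses or in fixed dimension. Steps larger than $1/K_t$, and the sharp dependence on $a/r$ for small initializations, are also not covered.

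## A Preliminary lemmas

Replacing $(Z,\ell(\cdot),K,\mu,\eta_t)$ by $(Z/\sqrt a,\ell(a\,\cdot),a^2K,a^2\mu,\eta_t/a)$ maps runs of GD to runs of GD and preserves $\eta_tK_t$. So does multiplying $\ell,K,\mu$ by a constant and dividing the steps by it. **From now on $a=1$, and $r\le1/C_0$ is small.** We write $E_t=W(t)-W^*$ and $J=\operatorname{diag}(I_n,-I_m)$.

**Lemma A.1 (Descent Lemma of Xu et al., 2025).** For a nonnegative $K$-smooth loss and an admissible schedule, $\eta_t\le1/(Ks_t)$ and

$$L(t+1)\le L(t)-\tfrac{\eta_t}2\|\nabla L(t)\|^2.$$

*Proof.* We include the argument to show that strong convexity is not needed. The first claim follows from $K_t\ge Ks_t$. Dropping the index $t$,

$$W(t+1)=W-\eta\mathcal HG+\eta^2GW^\top G.\tag{1}$$

The matrix $GW^\top G=(GW_2)(G^\top W_1)^\top$ has norm at most $\min(\frac12\|\nabla L\|^2,\|W\|_2\|G\|^2)$. Also $\|\mathcal HG\|^2\le s\|\nabla L\|^2$ and $\|\mathcal HG\|\le s\|G\|$. Smoothness of $\ell$ then gives

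$$L(t+1)\le L-\eta\|\nabla L\|^2+\tfrac{\eta^2}2\|\nabla L\|^2\left(Ks+\|G\|+Ks\eta\|G\|+\tfrac K2\eta^2\|W\|_2\|G\|^2\right).$$

Since $\|G\|^2\le2KL$, the bracket is at most $K_t$. ∎

**Lemma A.2 (Spectral bounds).** Under Assumption 2.2, every admissible schedule satisfies

$$(1-2r)I\preceq A_t,B_t\preceq(1+2r+\|W(t)\|_2)I.$$

Consequently $\mathcal H_t\succeq I$, $\ s_t\le3+2\|E_t\|$, $\ \eta_t\le1/K$, $\ \eta_t\|G_t\|\le2r$ and $K_t\le2Ks_t$.

*Proof.* We have $\|E_0\|\le2r$, so $L(t)\le L(0)\le2Kr^2$. Let $D=Z^\top JZ$ be the imbalance. The nonzero eigenvalues of $D(0)$ are those of $\Lambda^{1/2}J\Lambda^{1/2}$, where $\Lambda=Z(0)Z(0)^\top$. By Ostrowski's theorem on congruences, $n$ of them lie in $[1-r,1+r]$ and $m$ lie in $[-1-r,-1+r]$.

The terms linear in $\eta_j$ cancel in $D(j+1)-D(j)$, so

$$\|D(j+1)-D(j)\|_2\le\eta_j^2\|\nabla L(j)\|^2\le2\eta_j\big(L(j)-L(j+1)\big).$$

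Suppose inductively that $\eta_j\le1/K$ for $j<t$. Then $\|D(t)-D(0)\|_2\le4r^2\le r$. As $W_1^\top W_1\succeq D$ and $W_2^\top W_2\succeq-D$, the lower bounds on $A_t,B_t$ follow. They give $s_t\ge1$ and $\eta_t\le1/K$, which closes the induction.

The identity $A^2=W_1DW_1^\top+WW^\top$ gives $\|A\|_2\le\|D\|_2+\|W\|_2$, and similarly for $B$. Finally, $\|G_t\|\le\sqrt{2KL(t)}\le2Kr$. Hence $\eta_t\|G_t\|\le2r$ and $K_t\le Ks_t(1+8r+6r^2)\le2Ks_t$. ∎

The next lemma is a form of the known conservation law of gradient flow; see, for example, Zhang and Peyré (2026).

**Lemma A.3 (Flow from an isotropic initialization).** If $Z'=-\nabla L(Z)$ and $Z(0)Z(0)^\top=I$, then $A=(I+WW^\top)^{1/2}$ and $B=(I+W^\top W)^{1/2}$ at all times. Hence

$$W'=-\mathcal H_W(\nabla\ell(W)),\qquad\mathcal H_W(X):=(I+WW^\top)^{1/2}X+X(I+W^\top W)^{1/2}.$$

*Proof.* We have $Z'=-\mathcal GZ$, where $\mathcal G=\begin{bmatrix}0&G\\G^\top&0\end{bmatrix}$ anticommutes with $J$. Let $\Lambda=ZZ^\top$. The matrix $\Theta=\Lambda J\Lambda-J$ solves $\Theta'=-\mathcal G\Theta-\Theta\mathcal G$ with $\Theta(0)=0$, so it vanishes. Its diagonal blocks give the claim. ∎

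**Lemma A.4 (Convex extension; Azagra et al., 2018).** Let $(X_i,f_i,g_i)_{i\in I}$ be an arbitrary family of points, values and vectors in a Euclidean space. Suppose that

$$f_j-f_i-\langle g_i,X_j-X_i\rangle\ge\tfrac1{2M}\|g_j-g_i\|^2\qquad\text{for all }i,j.$$

Then there is a convex $M$-smooth function $F$ on the whole space with $F(X_i)=f_i$ and $\nabla F(X_i)=g_i$ for all $i$.

## B Proof of Theorem 3.1

Let $\Phi_t=\langle E_t,\mathcal H_t^{-1}E_t\rangle$. By Lemma A.2,

$$\Phi_t\le\|E_t\|^2\le(3+2\|E_t\|)\Phi_t,\qquad\text{and so}\qquad\|E_t\|\le2\Phi_t+\sqrt{3\Phi_t}.\tag{2}$$

Define $Q(x)=r^2$ if $\log x\le c_1r^{-4}$, and $Q(x)=r^2\log x$ otherwise. In the second case $Q=\mathcal R=\mathcal S^2\ge c_1r^{-2}\ge1$.

**Lemma B.1 (Potential bound).** Let $x\ge1$ and $\mu\ge0$. If $L(t)\ge Kr^2/x$, then

$$\Phi_t+\sum_{j<t}\eta_jL(j)\le CQ(x).$$

*Proof.* Note that $L(0)/L(t)\le2x$. We use two inequalities for $j<t$, and we omit the index $j$ where it is clear.

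Convexity and smoothness give $\langle G,E\rangle\ge L+\|G\|^2/(2K)$. Since $\eta\|\nabla L\|^2\le\|G\|^2/K$,

$$-2\eta\langle G,E\rangle+\eta^2\|\nabla L\|^2\le-2\eta L.\tag{3}$$

Lemmas A.1 and A.2 give $\log\frac{L(j)}{L(j+1)}\ge\frac{\eta\|G\|^2}{2L}$. By Young's inequality, for every $b\ge0$,

$$b\,\eta\|G\|\le\eta L+\tfrac{b^2}2\log\tfrac{L(j)}{L(j+1)}.\tag{4}$$

**Case one: $\log x>c_1r^{-4}$.** Let $\Pi$ be the orthogonal projector onto the row space of $W_1(0)$. Put

$$\hat Z=\begin{bmatrix}W_1(I-\Pi)\\W_2\Pi\end{bmatrix},\qquad\Psi=\|\hat Z\|^2.$$

Then $\mathcal T^*\hat Z=W_1(I-\Pi)W_2^\top+W_1\Pi W_2^\top=W$. Also $\Psi_0=\operatorname{tr}(W(0)^\top A_0^{-1}W(0))\le2r^2$. By (3) and (4),

$$\begin{aligned}\Psi_{j+1}&\le\Psi_j-2\eta\langle G,W\rangle+\eta^2\|\nabla L\|^2\\&\le\Psi_j-2\eta L+2r\eta\|G\|\\&\le\Psi_j-\eta L+2r^2\log\tfrac{L(j)}{L(j+1)}.\end{aligned}$$

Summing gives $\Psi_t+\sum_{j<t}\eta_jL(j)\le2r^2(1+\log2x)$. The operator $\mathcal T\mathcal H^{-1}\mathcal T^*$ is an orthogonal projector, so $\langle W,\mathcal H^{-1}W\rangle\le\Psi$. Therefore $\Phi_t\le2\Psi_t+2r^2$, and the claim follows.

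**Case two: $\log x\le c_1r^{-4}$.** We have $\Phi_0\le4r^2$. Suppose $\Phi_j\le9r^2$. Then (2) gives $\|W(j)\|\le8r$. Put $g=\eta\|G\|\le2r$.

By (3), the squared $\mathcal H_j^{-1}$-norm of $E_j-\eta\mathcal H_jG$ is at most $\Phi_j-2\eta L$. The last term of (1) has norm at most $8rg^2\le16r^2g$. Hence

$$\langle E_{j+1},\mathcal H_j^{-1}E_{j+1}\rangle\le\Phi_j-2\eta L+Cr^3g.$$

Next, $A_{j+1}\succeq A_j-\eta(GW^\top+WG^\top)\succeq A_j-16rgI$, and the same bound holds for $B$. Thus $\mathcal H_{j+1}\succeq(1-32rg)\mathcal H_j$. Combining these estimates and applying (4),

$$\Phi_{j+1}\le\Phi_j-2\eta L+C_2r^3g\le\Phi_j-\eta L+\tfrac12C_2^2r^6\log\tfrac{L(j)}{L(j+1)}.$$

Take $c_1=C_2^{-2}$. Summing up to $j$ gives

$$\Phi_{j+1}+\sum_{i\le j}\eta_iL(i)\le4r^2+\tfrac12C_2^2r^6\log2x\le9r^2,$$

which closes the induction. ∎

**Proof of Part 1.** If $L(t)\ge\mu r^2$, Lemma B.1 with $x=\kappa$ gives $\Phi_t\le CQ(\kappa)$. Otherwise, strong convexity gives $\Phi_t\le\|E_t\|^2\le2r^2$. So $\Phi_t\le CQ(\kappa)$ for all $t$, and (2) finishes the proof.

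**Proof of Part 2.** We may assume $L(t)>0$. Strong convexity gives $\langle G,E\rangle\ge L+\frac\mu2\|E\|^2\ge\sqrt{2\mu L}\,\|E\|$. By Cauchy–Schwarz, $\langle G,E\rangle^2\le\|\nabla L\|^2\Phi$. Lemma A.1 now yields

$$L(t+1)\le\left(1-\mu\eta_t\frac{\|E_t\|^2}{\Phi_t}\right)L(t)\le(1-\mu\eta_t)L(t).\tag{5}$$

We have $\eta_t\ge\eta_tK_t/(2Ks_t)$. The claim follows because

$$\frac{s_t\Phi_t}{\|E_t\|^2}\le\frac{(3+2\|E_t\|)\Phi_t}{\|E_t\|^2}\le3+2\sqrt{\Phi_t}\le C\mathcal S(\kappa).$$

**Proof of Part 3.** A full schedule has $\eta_j\ge1/(4Ks_j)$. Suppose $L(t)>\mu r^2$. For each $\lambda\in\{2r,4r,8r,\dots\}$, consider the indices $j<t$ with $\mu\lambda^2/4<L(j)\le\mu\lambda^2$. They satisfy $s_j\le3(1+\lambda)$.

By (5), there are at most $C\kappa(1+\lambda)$ such indices. By Lemma B.1, there are at most $C\kappa(1+\lambda)Q(\kappa)/\lambda^2$. Thus

$$t\le C\kappa\sum_\lambda(1+\lambda)\min\{1,Q(\kappa)/\lambda^2\}.$$

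Below the threshold, the sum is $O(1)$. Above it, the sum is $O(\log\frac1r+\sqrt{Q(\kappa)})=O(\mathcal S(\kappa))$. Once $L(t)\le\mu r^2$, we have $s_t\le4$, and (5) gives the factor $1-\frac1{16\kappa}$.

**Proof of Part 4.** Let $x=Kr^2/\varepsilon$ and suppose $L(t)>\varepsilon$. Lemma B.1 and (2) give $s_j\le C(1+Q(x))$ for $j\le t$. Lemma B.1 also gives $\varepsilon\sum_{j<t}\eta_j\le CQ(x)$. Hence $t\varepsilon\le CKQ(x)(1+Q(x))\le CK\mathcal R(x)^2$. ∎

## C Proof of Theorem 3.2

All three parts follow from one construction.

**Proposition C.1.** There is an absolute constant $C_4\ge1$ with the following property. Let $R\ge1$, let $k\ge1$ be an integer, and let $K,\mu$ satisfy

$$\log\kappa\ge C_4\Xi,\qquad\Xi:=r^{-4}+(R+k)r^{-2}.$$

Then there is a $C^\infty$ loss on $\mathbb R^{n\times n}$, with $n\le C\Xi^2$, that satisfies Assumption 2.1 and $\|W^*\|\le r$, for which the following holds. For every admissible schedule and every initialization with $\|Z(0)Z(0)^\top-I\|\le\kappa^{-1/2}$, there is $t_0$ such that $L(t_0)\le C\mu(R^2+k)$ and

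$$\|W(t)\|_2\ge\frac R4,\qquad L(t)\ge\frac\mu8(R^2+k)\qquad\text{for }\ 0\le t-t_0\le c\kappa\frac{R(R+k)}{R^2+k}.$$

*Proof of Theorem 3.2.* Take $C_1=4C_4$ and $b=\lfloor r^2\log x/(4C_4)\rfloor$. Then $b\ge1$ and $b$ has the order of $\mathcal R(x)$. Moreover, $R+k\le2b$ implies $C_4\Xi\le\log x$.

- For Part 1, take $(R,k)=(b,1)$.
- For Part 2, take $(R,k)=(\sqrt b,b)$. The window has length at least $c\kappa\sqrt b\ge c\kappa\mathcal S(\kappa)$.
- For Part 3, take $(R,k)=(b,1)$ and $\mu=16\varepsilon/b^2$. Then $\kappa=xb^2/(16r^2)\in[x,x^2]$, so the proposition applies. The loss is at least $2\varepsilon$ on a window of length at least $c\kappa\ge cKb^2/\varepsilon$.

Since $L(t)$ is nonincreasing, the lower bounds on the loss also hold for $t<t_0$. ∎

The rest of the appendix proves Proposition C.1. The construction has $\|W^*\|=\sqrt2\,r$. This suffices, because halving $r$ changes only absolute constants.

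### C.1 A rotating block

Let $T\ge1$, to be specified in §C.2, and put $d=\lceil(T+1)^2\rceil$. Define $v(\tau)\in\mathbb R^{d+1}$ by

$$v_j(\tau)=\binom dj^{1/2}\cos^{d-j}(\tau/\sqrt d)\,\sin^j(\tau/\sqrt d),\qquad j=0,\dots,d.$$

By the binomial theorem, $\langle v(\tau),v(\tau+u)\rangle=\phi(u):=\cos^d(u/\sqrt d)$. Dots denote derivatives in $\tau$. Differentiating at $u=0$ gives $\|v\|=\|\dot v\|=1$ and $\|\ddot v\|^2\le3$. Since $w\le\tan w\le2w$ on $[0,1]$,

$$u\phi(u)\le-\phi'(u)\le2u\phi(u),\qquad e^{-u^2}\le\phi(u)\le e^{-u^2/2}\qquad(0\le u\le T+1).\tag{6}$$

Define the symmetric matrix

$$U(\tau)=\begin{bmatrix}1&v(\tau)^\top\\v(\tau)&v(\tau-1)v(\tau-1)^\top\end{bmatrix}.$$

Its first coordinate has index $0$ and basis vector $e_0$. We have $\|U\|=\|\dot U\|=2$ and $\|\ddot U\|\le C$. For $0\le u\le T$,

$$\begin{aligned}\langle U(\tau),U(\tau+u)\rangle&=(1+\phi(u))^2\ge1,\\ \langle\dot U(\tau),U(\tau+u)\rangle&=-2(1+\phi(u))\phi'(u)\ge2ue^{-u^2}.\end{aligned}\tag{7}$$

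The Gram matrix of $v(\tau),v(\tau-1)$ does not depend on $\tau$. Neither, therefore, do the eigenvalues of $U(\tau)$.

**Lemma C.2 (Effect of the rotation).** There are absolute constants $\rho_0\in(0,1]$ and $c_2>0$ such that the following holds for $0\le\rho\le\rho_0$ and $0\le u\le T$. With $U=U(\tau)$, put $Y=\mathcal H_{\rho U}^{-1}U$ and $V=\mathcal H_{\rho U}^{-1}\dot U$. Then

1. $Y[0,0]\ge0$ and $\langle Y,U(\tau+u)\rangle\ge0$;
2. $\langle V,U\rangle=0$;
3. $V[0,0]\ge c_2\rho^2$;
4. $\langle V,U(\tau+u)\rangle\ge c_2\rho^2\min(u,1)$.

*Proof.* Error terms below are in Frobenius norm, with absolute constants.

We have $Y=\frac12U(I+\rho^2U^2)^{-1/2}=\frac12U+O(\rho^2)$. Together with (7), this gives Claim 1.

By self-adjointness, $\langle V,U\rangle=\langle\dot U,Y\rangle=\frac d{d\tau}\operatorname{tr}\chi(U)$, where $\chi'(w)=w/(2\sqrt{1+\rho^2w^2})$. The eigenvalues of $U$ are constant, so Claim 2 follows.

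Expanding the square roots in $\mathcal H_{\rho U}$ gives

$$V=\tfrac12\dot U+\rho^2\Omega+O(\rho^4),\qquad\Omega=-\tfrac18(U^2\dot U+\dot UU^2).\tag{8}$$

The first row of $U^2$ is $(2,\ v(\tau)^\top+\phi(1)v(\tau-1)^\top)$. The first column of $\dot U$ is $(0,\dot v(\tau))$. Since $\langle v(\tau),\dot v(\tau)\rangle=0$ and $\langle v(\tau-1),\dot v(\tau)\rangle=\phi'(1)$, (6) gives

$$\Omega[0,0]=-\tfrac14\phi(1)\phi'(1)\ge\tfrac1{4e^2}>\tfrac1{30}.$$

As $\dot U[0,0]=0$, this proves Claim 3 for small $\rho_0$.

For Claim 4, we pad the vectors $v$ with a leading zero. The matrix $\Omega$ is a combination, with bounded coefficients, of outer products of the five unit vectors

$$e_0,\quad v(\tau),\quad v(\tau-1),\quad\dot v(\tau),\quad\dot v(\tau-1).$$

The matrix $U(\tau+u)-e_0e_0^\top$ is a sum of three outer products, each with a factor $v(\tau+u)$ or $v(\tau+u-1)$. By (6), for $1\le u\le T$,

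$$\big|\langle\Omega,U(\tau+u)\rangle-\Omega[0,0]\big|\le C(u+1)e^{-(u-1)^2/2}.$$

Choose an absolute $u_1\ge1$ beyond which the right side is at most $1/60$. For $u_1\le u\le T$, (7) and (8) give

$$\langle V,U(\tau+u)\rangle\ge\rho^2/60-C\rho^4.$$

For $u\le u_1$, the matrix $V-\frac12\dot U$ is orthogonal to $U(\tau)$ and has norm $O(\rho^2)$. Since $\|U(\tau+u)-U(\tau)\|\le2u$, (7) gives

$$\langle V,U(\tau+u)\rangle\ge u\,(e^{-u_1^2}-C\rho^2).$$

Both bounds imply Claim 4 for small $\rho_0$. ∎

### C.2 The curve

Let $\Sigma=\operatorname{diag}(R,1,\dots,1)$, with $k$ ones. Let $\theta\in(0,1)$ be a small absolute constant, fixed in Lemma C.3. Define $\rho,y,z$ by $\rho(0)=z(0)=0$ and

$$\dot\rho=\theta r(1-\tau)_++\theta^2r\rho^2(\rho_0-\rho),\qquad y=r(1-e^{-\tau}),\qquad\dot z=\frac{\theta r\rho^3}{R+k}.$$

These functions are nondecreasing. For small $r$, we have $\rho<\rho_0$ and

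$$\rho,\dot\rho\le2\theta r\quad(\tau\le1),\qquad\qquad\rho\ge\theta r/2,\quad\dot\rho\le\theta^2r\rho^2\quad(\tau\ge1).\tag{9}$$

Let $T$ be the time at which $z=1$. Then $T\ge1$, and we use this $T$ in §C.1. The curve and the minimizer are the block diagonal matrices

$$X(\tau)=\operatorname{diag}(\rho U,\ y,\ z\Sigma),\qquad W^*=\operatorname{diag}(re_0e_0^\top,\ r,\ 0).$$

Note that $X(0)=0$. The middle block provides descent while the rotation starts. Put $q=\rho+r$ and

$$N=\mathcal H_X^{-1}\dot X=\operatorname{diag}\left(\dot\rho Y+\rho V,\ \ \frac{\dot y}{2\sqrt{1+y^2}},\ \ \frac{\dot z}2\Sigma(I+z^2\Sigma^2)^{-1/2}\right).$$

**Lemma C.3 (The later curve and the minimizer lie ahead).** For a suitable $\theta$ and all $0\le\tau\le\tau+u\le T$,

$$\begin{aligned}\langle N(\tau),X(\tau+u)-X(\tau)\rangle&\ge c\,r\,q(\tau)^3\min(u,1),\\ \langle N(\tau),W^*-X(\tau)\rangle&\ge c\,r\,q(\tau)^3.\end{aligned}$$

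*Proof.* Let $\bar u=\min(u,1)$, and consider the first inner product. By Lemma C.2 and $\rho(\tau+u)\ge\rho$, the first block contributes at least

$$\rho\dot\rho\,\langle Y,U(\tau+u)-U(\tau)\rangle+c_2\rho^4\bar u.$$

Here $\|Y\|\le1$ and $\|U(\tau+u)-U(\tau)\|\le4\bar u$. The second block contributes at least $\frac13r^2e^{-2\tau}(1-e^{-u})$, and the third is nonnegative. The total is at least

$$\left(c_2\rho^4-4\rho\dot\rho+\tfrac16r^2e^{-2\tau}\right)\bar u.\tag{10}$$

In the second inner product, the first block contributes

$$r\dot\rho\,Y[0,0]+r\rho\,V[0,0]-\rho\dot\rho\langle Y,U\rangle\ge c_2r\rho^3-2\rho\dot\rho.$$

The second block contributes at least $\frac13r^2e^{-2\tau}$, and the third at least $-\frac12\dot z\operatorname{tr}\Sigma=-\frac12\theta r\rho^3$. The total is at least

$$(c_2-\theta/2)\,r\rho^3-2\rho\dot\rho+\tfrac13r^2e^{-2\tau}.\tag{11}$$

Take $\theta=\min(c_2/16,1/100)$. For $\tau\le1$, (9) gives $\rho\dot\rho\le4\theta^2r^2$. So (10) and (11) are at least $cr^2\bar u$ and $cr^2$, which suffices because $q\le3r$.

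For $\tau\ge1$, (9) gives $\rho\dot\rho\le\theta^2r\rho^3\le2\theta\rho^4$. So (10) and (11) are at least $\frac12c_2\rho^4\bar u$ and $\frac12c_2r\rho^3$. This suffices because $\rho\ge\theta q/3$ and $q\ge r$. ∎

We record two more estimates, with $\theta$ now fixed.

**Duration.** While $\tau\ge1$ and $\rho\le\rho_0/2$, the function $1/\rho$ decreases at rate at least $cr$, starting from at most $C/r$. So $\rho$ reaches $\rho_0/2$ by time $Cr^{-2}$. From then on, $q\ge c$ and $\dot z\ge cr/(R+k)$. Hence

$$T\le C\left(r^{-2}+\frac{R+k}r\right)\le C\Xi,\qquad\int_0^T\frac{d\tau}{rq}\le C\Xi.\tag{12}$$

In particular, the matrices have size $n=d+k+4\le C\Xi^2$.

**Speed.** Let $\nu=\langle N,\dot X\rangle$. The function $\dot X$ is Lipschitz, and $\|\Sigma\|\le R+k$. Direct differentiation gives

$$\|\dot X\|,\ \|\ddot X\|,\ \|N\|,\ \|\dot N\|\le Cq,\qquad cq^2\le\nu\le Cq^2,\qquad q(\tau+1)\le3q(\tau),\tag{13}$$

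where $\ddot X$ and $\dot N$ are defined for $\tau\ne1$. For $\tau\le1$, the lower bound on $\nu$ comes from the middle block. For $\tau\ge1$, it comes from the first block, where $\mathcal H_{\rho U}\preceq5I$ and $\|\dot\rho U+\rho\dot U\|\ge2\rho$.

### C.3 A convex function with this trajectory

For a large absolute constant $\Gamma$, define on $[0,T]$

$$\gamma=\frac\Gamma{rq},\qquad f(\tau)=\exp\left(-\int_0^\tau\gamma\right),\qquad g=-\frac{\gamma f}\nu N.$$

Then $\gamma\ge\Gamma$, and (12) gives $f(T)\ge e^{-C\Xi}$.

**Lemma C.4.** There is a convex $M$-smooth function $F$, with $M\le e^{C\Xi}$, such that $F(W^*)=\min F=0$ and

$$F(X(\tau))=f(\tau),\qquad\nabla F(X(\tau))=g(\tau)\qquad(0\le\tau\le T).$$

*Proof.* We check Lemma A.4 for the triples $(X(\tau),f(\tau),g(\tau))$ and $(W^*,0,0)$. For $\tau,\tau+u\in[0,T]$, with $u$ of either sign, let

$$\mathcal B=f(\tau+u)-f(\tau)-\langle g(\tau),X(\tau+u)-X(\tau)\rangle.$$

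Since $\gamma$ is nonincreasing, $\int_\tau^{\tau+u}\gamma\le\gamma(\tau)u$. Evaluating $f,\gamma,\nu,N$ at $\tau$, we get

$$\frac{\mathcal B}f\ge e^{-\gamma u}-1+\frac\gamma\nu\langle N,X(\tau+u)-X(\tau)\rangle.\tag{14}$$

For all $u\le1$, Taylor's formula, (13) and the monotonicity of $q$ give

$$\langle N,X(\tau+u)-X(\tau)\rangle/\nu\ge u-C_3u^2,$$

where $C_3$ does not depend on $\Gamma$. Set $u_0=1/(2C_3+2)$ and require $\Gamma\ge2/u_0$.

If $u\le u_0$, the inequality $e^{-w}-1+w\ge w^2/(2+w_+)$ yields

$$\frac{\mathcal B}f\ge\gamma u^2\left(\frac\gamma{2+\gamma u_0}-C_3\right)\ge u^2.$$

If $u\ge u_0$, Lemma C.3 and (13) show that the last term of (14) is at least $c\Gamma u_0$. This is at least $2$ for large $\Gamma$, and then $\mathcal B\ge f$. In all cases,

$$\mathcal B\ge f(T)\min(u^2,1).$$

The two gaps involving $W^*$ are $f(\tau)$ and $-f(\tau)-\langle g(\tau),W^*-X(\tau)\rangle$. By Lemma C.3, the second is at least $(c\Gamma-1)f(\tau)$. So both are at least $f(T)$ for large $\Gamma$.

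Finally, (13) and $r\le q\le2$ show that the norm and the Lipschitz constant of $g$ are at most $r^{-C}$. Thus $\|g\|^2\le r^{-C}$ and $\|g(\tau+u)-g(\tau)\|^2\le r^{-C}\min(u^2,1)$. Lemma A.4 applies with $M=r^{-C}/f(T)$. ∎

### C.4 The loss

Put $\delta=\kappa^{-1/2}$. After multiplying the loss by a constant, we may assume $\mu=\delta$ and $K=1/\delta$.

Below, $P$ denotes a quantity of the form $e^{C\Xi}$, where $C$ may change between occurrences but does not depend on $C_4$. We choose $C_4$ last, so large that each of the finitely many occurrences satisfies $P\le\delta^{-1/100}$.

Let $\psi(w)=\frac12w_+^2$ for $w\le1$, and $\psi(w)=w-\frac12$ for $w\ge1$. Define

$$\ell_0=\psi(F-f(T)).$$

This function is convex. It is $5M$-smooth, because $\|\nabla F\|^2\le2MF\le4M$ wherever $0\le F-f(T)\le1$. It vanishes at $X(T)$, and on the ball of radius $\sqrt{2f(T)/M}\ge\delta$ around $W^*$.

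Let $\mathcal PW$ be the component of the last diagonal block of $W$ orthogonal to $\Sigma$. It vanishes on the curve and at $W^*$. Let $\varphi$ be a smooth, even probability density supported in the ball of radius $\delta$. Define a reference loss $\ell_1$ and the final loss $\ell$ by

$$\ell_1(W)=\ell_0(W)+\tfrac12\|\mathcal PW\|^2,$$

$$\ell(W)=(\ell_0*\varphi)(W)+\tfrac12\|\mathcal PW\|^2+\tfrac\delta2\|W-W^*\|^2.$$

The loss $\ell$ is $C^\infty$ and $\delta$-strongly convex, and $\ell(W^*)=\min\ell=0$. Its smoothness constant is at most $5M+2\le K$. Moreover,

$$\|\nabla\ell-\nabla\ell_1\|\le\delta\,(5M+\|W-W^*\|),\qquad\ell\le\ell_1+\tfrac52M\delta^2+\tfrac\delta2\|W-W^*\|^2.\tag{15}$$

### C.5 GD follows the curve

**Lemma C.5.** For every run in Proposition C.1, there is $t_0$ such that

$$\|W(t_0)-X(T)\|\le P\delta^{3/4},\qquad L(t_0)\le C\delta(R^2+k).$$

For each index $i$ of the last block, the $i$-th rows of $W_1(t_0)$ and $W_2(t_0)$ have norm at most $2\sqrt{\Sigma[i,i]}$.

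*Proof.* **The reference flow.** Let $L_1(Z)=\ell_1(W_1W_2^\top)$. Let $\bar Z(\xi)$ be its gradient flow, started from

$$\bar Z(0)=(Z(0)Z(0)^\top)^{-1/2}Z(0).$$

This point is exactly isotropic and lies within $\delta$ of $Z(0)$. On the curve, $\nabla\ell_1(X)=(f-f(T))g$. By Lemma A.3 and uniqueness of solutions, the product of the factors of $\bar Z$ is

$$\bar W(\xi)=X(\tau(\xi)),\qquad\tau'=(f-f(T))\frac{\gamma f}\nu,\qquad\tau(0)=0.$$

In particular, $\|\bar Z\|\le P$ and the flow exists for all time. The quantity $f-f(T)$ decays at exponential rate $\gamma^2f^2/\nu\ge1/P$, and $T-\tau\le(f-f(T))/f(T)$. Writing $\bar G=\nabla\ell_1(\bar W)=-\tau'N$, we obtain

$$\|\bar W(\xi)-X(T)\|\le Pe^{-\xi/P},\qquad\int_0^\infty\|\bar G\|\,d\xi\le\int_0^T\|N\|\,d\tau\le C\Xi.\tag{16}$$

**Stability.** Interpolate the iterates linearly, placing $Z(t)$ at time $\xi_t=\sum_{j<t}\eta_j$. Call this path $\tilde Z(\xi)$, and let $\Delta=\tilde Z-\bar Z$, with blocks $\Delta_1,\Delta_2$. By Lemma A.2, $\eta_t\le1/K=\delta$.

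As long as $\|\Delta\|\le\delta^{1/2}$, the path stays in a ball of radius $P$. On that ball, $\nabla L_1$ is bounded by $P$ and is $P$-Lipschitz. Together with (15), this gives $\|\tilde Z'+\nabla L_1(\tilde Z)\|\le P\delta$.

Let $\tilde W$ be the product of the factors of $\tilde Z$, and let $\tilde G=\nabla\ell_1(\tilde W)$. Expanding the products gives the identity

$$\langle\nabla L_1(\tilde Z)-\nabla L_1(\bar Z),\Delta\rangle=\langle\tilde G-\bar G,\tilde W-\bar W\rangle+\langle\tilde G+\bar G,\Delta_1\Delta_2^\top\rangle.$$

The first term is nonnegative by convexity. The second is at least $-(\|\bar G\|+P\|\Delta\|)\|\Delta\|^2$. Hence, almost everywhere,

$$\tfrac d{d\xi}\|\Delta\|\le(\|\bar G\|+P\delta^{1/2})\|\Delta\|+P\delta.$$

For $\xi\le2\delta^{-1/4}$, Grönwall's inequality and (16) give

$$\|\Delta\|\le(\delta+P\delta^{3/4})\exp(C\Xi+P\delta^{1/4})\le P\delta^{3/4}<\delta^{1/2}.$$

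By continuity, this bound holds on the whole interval.

**The iteration $t_0$.** Let $t_0$ be the first index with $\xi_{t_0}\ge\delta^{-1/4}$. It exists because $\sum_t\eta_t=\infty$, and $\xi_{t_0}\le2\delta^{-1/4}$. The bound on $\Delta$ and (16) give $\|W(t_0)-X(T)\|\le P\delta^{3/4}$.

The point $X(T)$ minimizes $\ell_1$ with value zero, so $\ell_1(W(t_0))\le P\delta^{3/2}\le\delta$. Since $\|X(T)-W^*\|^2\le C(R^2+k)$, (15) gives the bound on $L(t_0)$.

By Lemma A.3, the $i$-th rows of both factors of $\bar Z$ have squared norm $(1+z^2\Sigma[i,i]^2)^{1/2}\le\sqrt2\,\Sigma[i,i]$. The bound on $\Delta$ then gives the last claim. ∎

### C.6 The return is slow

For $t\ge t_0$, we have $\frac12\|\mathcal PW(t)\|^2\le L(t_0)\le P\delta$. So the last block of $W(t)$ equals $\zeta_t\Sigma$ plus an orthogonal error of norm at most $1/100$. By Lemma C.5, $|\zeta_{t_0}-1|\le1/100$.

Let $t_1$ be the first index after $t_0$ with $\zeta_{t_1}\le1/2$, or $\infty$ if there is none. For $t_0\le t<t_1$,

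$$\|W(t)\|_2\ge\frac R4,\qquad L(t)\ge\frac\mu2\|W(t)-W^*\|^2\ge\frac\mu8(R^2+k),\qquad\eta_t\le\frac1{Ks_t}\le\frac2{KR}.$$

It remains to bound $t_1-t_0$ from below when $t_1$ is finite.

Fix an index $i$ of the last block, and put $\sigma=\Sigma[i,i]\ge1$. Between $t_0$ and $t_1$, the corresponding diagonal entry of $W$ decreases by at least $\sigma/3$. This entry is the inner product of the $i$-th rows of the two factors, which have norm at most $2\sqrt\sigma$ at time $t_0$. If these two rows together move a distance $\lambda$, the entry changes by at most $4\sqrt\sigma\lambda+\lambda^2$. So $\lambda^2\ge c\sigma$.

We sum over $i$, and then apply Cauchy–Schwarz and Lemma A.1:

$$\begin{aligned}c(R+k)\le\|Z(t_1)-Z(t_0)\|^2&\le\left(\sum_{t=t_0}^{t_1-1}\eta_t\right)\left(\sum_{t=t_0}^{t_1-1}\eta_t\|\nabla L(t)\|^2\right)\\&\le\frac{2(t_1-t_0)}{KR}\cdot2L(t_0).\end{aligned}$$

Since $L(t_0)\le C\mu(R^2+k)$, we conclude that

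$$t_1-t_0\ge c\kappa\,\frac{R(R+k)}{R^2+k}.$$

This proves Proposition C.1, and with it Theorem 3.2. ∎
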